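# Closed forms and the cost of computing compactly supported orthonormal wavelets at arbitrary points

Claude

*Autonomous unpublished manuscript*

Abstract— **Wavelet algorithms for randomly spaced data need wavelet values at arbitrary points. We determine the cost of these values for every real, Hölder continuous, compactly supported orthonormal scaling function with dilation two. Except for the four-tap Daubechies function and its mirror image, the nonpolynomial part of the refinement matrices generates a group whose Zariski closure contains $SL_d$, with $d\ge2$. It follows that only those two functions have a closed form built from sums and products over the binary digits of the argument. Computing any other one to $n$ bits is equivalent, under nonuniform constant-depth threshold reductions, to evaluating a general arithmetic formula. Unless $\mathrm{TC}^0=\mathrm{NC}^1$, these functions therefore lack the constant-depth circuits that sines and splines have. For algebraic filters this remains true if success is required on only a fixed fraction of random inputs. We also find, unconditionally, the optimal accuracy exponent of table methods at a random point.**

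## I. INTRODUCTION AND PRELIMINARIES

The fast wavelet transform works with filter coefficients alone. When the data are randomly spaced, as in nonparametric system identification, the wavelets themselves must be evaluated. Śliwiński and Hasiewicz [1] met this difficulty in identifying Hammerstein systems. They replaced the wavelets by tables on a grid of step $2^{-H}$ and showed how fast $H$ should grow to preserve the convergence rate. Such a table is exponentially large in the number of accurate bits.

Their discussion raises three questions. (*i*) Is the absence of explicit formulas a theorem? (*ii*) Are wavelets as easy to implement as trigonometric functions? (*iii*) How much can better interpolation gain? We answer them for all the wavelets specified below. The answers to the first two come from a Galois-type principle: the obstruction to a formula is a nonsolvable group.

Evaluation by matrix products was developed by Daubechies and Lagarias [3], and the four-tap case was described explicitly by Pollen [4]. Neural networks of growing depth attain exponential accuracy [8]. In the negative direction, these wavelets have finite smoothness [2] and are not splines [5]. Neither fact excludes a formula, as the four-tap function shows. The closest structural results are Lemarié's local linear independence theorem [6] and Protasov's description of the invariant subspaces of refinement matrices [7]. We reprove the parts of them that we need. To our knowledge, the group generated by these matrices and the complexity of evaluation have not been determined before.

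The new observation is that this group contains two companion matrices, one having as eigenvalues the squares of those of the other. It therefore contains a hypergeometric group in the sense of Beukers and Heckman [9]. Our reductions use the commutator method of [12], [13], its approximate two-dimensional form [14], and Kilian's randomization [16]. The counting of pieces in the table bound follows Ben-Or [17].

**Wavelets.** Throughout, $\varphi$ is real, compactly supported and Hölder continuous with an exponent $\nu\in(0,1]$. It has integral one, its integer translates are orthonormal, and

$$\varphi(x)=\sum_{k=0}^{L}c_k\varphi(2x-k),\qquad c_0c_L\ne0 .$$

The wavelet is $\psi(x)=\sum_k(-1)^kc_{L-k}\varphi(2x-k)$. Put $c(z)=\sum_k c_kz^k$. We use the following standard facts [2].

1) The function $\varphi$ vanishes outside $[0,L]$, $L$ is odd, $c(1)=2$, and
$$c(z)c(1/z)+c(-z)c(-1/z)=4. \tag{1}$$

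2) (Cohen's condition.) The map $z\mapsto z^2$ has no cycle on the unit circle, other than $\{1\}$, on which $c(-z)$ vanishes.

3) We have $c(z)=(1+z)^pq(z)$ with $q(-1)\neq0$, where $p\ge1$ is the number of vanishing moments, and $L\ge2p-1$. For $0\le i<p$, the sum $\sum_j j^i\varphi(x+j)$ is a polynomial in $x$. For $i=0$ it equals one.

Let $d=\deg q=L-p$. The case $d=0$ is the Haar function, which continuity excludes. The case $d=1$ consists of the four-tap Daubechies function and its mirror image. Every other $\varphi$ has $d\ge2$.

**The refinement group.** Let $\Pi_m$ be the space of polynomials of degree less than $m$, identified with their coefficient columns. Define $T_0,T_1$ on $\Pi_L$ by

$$c(z)y(z)=(T_0y)(z^2)+z\,(T_1y)(z^2). \tag{2}$$

For $u\in[0,1]$ put $v(u)=(\varphi(u+j))_{j=0}^{L-1}$. For a binary word $w=w_1\ldots w_m$ put $0.w=\sum_i w_i2^{-i}$ and $T_w=T_{w_1}\cdots T_{w_m}$. The refinement equation gives

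$$v(0.w+2^{-m}u)=T_w\,v(u). \tag{3}$$

A *dyadic interval* is $\Delta=j+0.s+[0,2^{-|s|}]$, where $0\le j<L$ and $s$ is a word. The restriction of $\varphi$ to $\Delta$, rescaled to $[0,1]$, is

$$\varphi_\Delta(u)=a\,v(u),\qquad a=e_j^{\mathsf T}T_s. \tag{4}$$

The subspace $W=(1-z)^p\Pi_d$ is invariant under $T_0,T_1$, because $c(z)(1-z)^p=(1-z^2)^pq(z)$. They act on $W$ by the matrices $A_0,A_1$ obtained from (2) with $q$ in place of $c$. All four matrices are invertible (Lemma 6). We call $G=\langle A_0,A_1\rangle$ the *refinement group*.

*Theorem 1:* If $d\ge2$, the Zariski closure of $G$ contains $SL_d(\mathbb C)$.

*Proof:* See Appendix. ∎

No genericity of the filter is assumed.

## II. THE COST OF EVALUATION

**Closed forms.** A *digit formula* is a finite expression whose indices range over $\{1,\dots,m\}$. It is built from complex constants, the digits $w_i$ and the indicators $[i<j]$, using addition, multiplication and arbitrarily nested operators $\sum_i$ and $\prod_i$.

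We say that $\varphi$ has a *closed form* on $\Delta$ if one digit formula, without free indices, equals $\varphi_\Delta(0.w)$ for all words $w$ of all lengths. Polynomials, Walsh functions and Takagi's nowhere differentiable function have such formulas.

*Theorem 2:* If $d=1$, then $\varphi$ has a closed form on every dyadic interval. If $d\ge2$, it has a closed form on none.

*Proof:* See Appendix. ∎

**Circuits.** To admit division and transcendental functions as well, we pass to $\mathrm{TC}^0$, the class of threshold circuits of polynomial size and constant depth. All circuit classes here are nonuniform, so precomputed constants may be wired in.

These circuits perform division, and sums and products of polynomially many $n$-bit numbers [18]. Hence they compute splines, exponentials and trigonometric functions on bounded intervals to $n$ bits. The class $\mathrm{NC}^1$, defined by Boolean formulas of logarithmic depth, is conjectured to be strictly larger than $\mathrm{TC}^0$.

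One problem *reduces* to another if it is solved by $\mathrm{TC}^0$ circuits with additional gates that solve the other. Consider two problems.

- $\mathrm{EVAL}_\Delta$: given $w\in\{0,1\}^n$, compute $\varphi_\Delta(0.w)$ within $2^{-n}$.
- FORMULA: given values in $\{-1,0,1\}$ at the leaves of a complete 4-ary tree, whose inner nodes compute $f_1f_2+f_3f_4$ from their children, find the integer at the root.

Every arithmetic formula of logarithmic depth with such leaves can be padded to this shape. Thus FORMULA is complete for the class $\mathrm{GapNC}^1$ of [15]. It includes Boolean formulas as a special case.

*Theorem 3:* Let $\Delta$ be any dyadic interval. If $d=1$, then $\mathrm{EVAL}_\Delta$ has $\mathrm{TC}^0$ circuits. If $d\ge2$, then $\mathrm{EVAL}_\Delta$ and FORMULA reduce to each other. In particular, for $d\ge 2$, $\mathrm{EVAL}_\Delta$ has no $\mathrm{TC}^0$ circuits unless $\mathrm{TC}^0=\mathrm{NC}^1$.

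*Proof:* See Appendix. ∎

**Random inputs.** In identification the arguments are random, so it matters whether the hard ones are rare. For algebraic filters, which include those of the Daubechies wavelets and symlets, they are not.

*Theorem 4:* Let $d\ge2$, let the $c_k$ be algebraic, and let $x$ have any probability density on $[0,L]$. Fix $\delta>0$. Suppose that $\mathrm{TC}^0$ circuits reading $n^{O(1)}$ leading digits of $x$ compute $\varphi(x)$ within $2^{-n}$ with probability at least $\delta$, for all large $n$. Then $\mathrm{TC}^0=\mathrm{NC}^1$.

*Proof:* See Appendix. ∎

**Tables.** A *table program* is a finite decision tree with a real input $x$. Each step is one of the following:

- an operation $+,-,\times,\div$ on earlier values and real constants;
- a sign test;
- a *look-up*, which branches on $\lfloor2^Hy\rfloor$ for an earlier value $y\in[0,1)$.

Constants may depend on the branch, so the tables have arbitrary contents. Interpolation of any fixed order uses one look-up and boundedly many steps.

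The group $G$ is irreducible (see Appendix). By the Furstenberg–Kifer theorem [19], there is therefore a number $\chi$ such that, for independent fair digits and every fixed row $\ell\ne0$,

$$\lim_{m\to\infty}\frac1m\log_2\|A_{w_1}\cdots A_{w_m}\|=\lim_{m\to\infty}\frac1m\log_2\|\ell A_{w_1}\cdots A_{w_m}\|=-\chi\quad\text{a.s.} \tag{5}$$

*Theorem 5:* For every $d\ge1$ we have $\nu\le\chi<\infty$. Fix a density of $x$ on $[0,L]$ and $\delta>0$. If a program with at most $t$ steps, including at most $k$ look-ups, computes $\varphi(x)$ within $2^{-n}$ with probability at least $\delta$, then

$$kH+3t\ge(1-o(1))\,n/\chi\qquad(n\to\infty).$$

Conversely, fix $\kappa>0$. If $kH\ge(1+\kappa)n/\chi$, then $k$ look-ups and $O(k)$ steps give this accuracy with probability tending to one.

*Proof:* See Appendix. ∎

*Remark 1:* Since $\psi(x)=c_L\varphi(2x)$ on $[0,1/2]$, all the negative results hold for $\psi$ on that interval. The algorithms apply to $\psi$ through its defining sum.

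## III. EXAMPLES

For the four-tap function, $c_0=(1+\sqrt3)/4$ and $c_3=(1-\sqrt3)/4$. On $[0,1]$ one has [4]

$$\varphi(u/2)=c_0\varphi(u),\qquad \varphi((u+1)/2)=c_3\varphi(u)+c_0(u+2c_0).$$

Iteration gives the closed form

$$\varphi(0.w)=c_0\sum_i w_i\Big(2c_0+\sum_{j>i}w_j2^{i-j}\Big)\prod_{j<i}\big(c_0+(c_3-c_0)w_j\big).$$

Here $A_0=c_0$ and $A_1=c_3$, so $\chi=-\frac12\log_2|c_0c_3|=3/2$. One look-up with boundedly many operations thus needs $H\sim2n/3$ at a random point. The uniform bound for piecewise constant interpolation, with $\nu\approx0.55$, asks for $H\approx1.82n$.

A Daubechies wavelet or symlet with $p$ vanishing moments has $d=p-1$. The negative parts of Theorems 2–4 therefore apply for every $p\ge3$. This includes the wavelet used in the experiments of [1].

## IV. FINAL REMARKS

An empirical wavelet coefficient computed from a single measurement is already a wavelet value. Theorems 2–4 thus explain why a device such as the tables of [1] is needed. Theorem 5 shows that no interpolation scheme of bounded cost has an accuracy exponent above $\chi$. Its proof also gives the uniform error $O(2^{-\nu H})$ from tables with $O(2^{H/k})$ entries, at $O(k)$ operations per value. For fixed $k$ this keeps the total cost linear in the number of measurements.

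The complexity bounds are asymptotic in the precision. They concern wavelet values and do not limit the statistical accuracy of other estimates. The restriction to a single orthonormal generator is essential. Piecewise polynomial orthonormal bases exist with several generators [20], [21], and biorthogonal systems allow splines on one side, as suggested in [1].

## APPENDIX – PROOFS OF THE THEOREMS

**Two companion matrices.** In this part and the next, vector spaces are complex.

*Lemma 6:* Let $h$ have degree $m\ge1$ and be coprime to $h(-z)$. Define $B_0,B_1$ on $\Pi_m$ by (2), with $h$ in place of $c$.

(a) Both operators are invertible, and $S=B_1^{-1}B_0$ is multiplication by $z$ modulo $h(-z)$.

(b) The operator $R=B_0S^2B_0^{-1}$ satisfies $Ry=Sy=zy$ for $y\in\Pi_{m-1}$.

(c) Every nonzero common invariant subspace consists of the multiples in $\Pi_m$ of one polynomial $g$. The roots of $g$ are nonzero, are permuted by squaring, and satisfy $h(-\zeta)=0$.

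*Proof:* Take even and odd parts in (2). Modulo $h(-z)$ this gives $2z^e(B_ey)(z^2)\equiv h(z)y(z)$ for $e=0,1$. Both $z$ and $h(z)$ are units modulo $h(-z)$. Hence $B_e$ is injective, and

$$B_e^{-1}y\equiv2z^ey(z^2)/h(z).$$

This proves (a). It also gives $B_0^{-1}(zy)=S^2B_0^{-1}y$ for $y\in\Pi_{m-1}$, which is (b).

An invariant subspace is also invariant under $S^{\pm1}$. Let $g$ be a nonzero element of least degree. Applying $S$ repeatedly shows that the subspace contains all multiples of $g$ in $\Pi_m$. Division with remainder shows that it contains nothing else. Also $g(0)\ne0$, since otherwise $S^{-1}g=g/z$ would have smaller degree.

By (2), $g(z^2)$ divides $h(z)g(z)$. Let $Z$ be the set of roots of $g$. The two square roots of a point of $Z$ are roots of $hg$, and they are not both roots of $h$. So one of them lies in $Z$. As $Z$ is finite, squaring permutes it. For $\zeta\in Z$ we then have $-\zeta\notin Z$ and $(-\zeta)^2\in Z$, whence $h(-\zeta)=0$. ∎

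By (1), the lemma applies to $c$ and to $q$. For $h=q$, Cohen's condition and $q(-1)\neq0$ force $Z=\emptyset$. Thus **$G$ is irreducible**.

From now on $S,R\in G$ are the operators for $h=q$. Write $q=c_L\prod_{i=1}^d(z+\zeta_i)$. The eigenvalues of $S$ are the $\zeta_i$, and those of $R$ are the $\zeta_i^2$. Orthogonality constrains them in two ways.

First, $L\ge3$, and the coefficient of $z^{L-1}$ in (1) gives $c_{L-1}/c_L+c_1/c_0=0$. The two ratios equal $p+\sum_i\zeta_i$ and $p+\sum_i\zeta_i^{-1}$. Hence

$$\operatorname{tr}S+\operatorname{tr}S^{-1}=-2p<0. \tag{6}$$

Second,

$$\text{the multiset }\{\zeta_i\}\text{ is not invariant under }\zeta\mapsto1/\zeta. \tag{7}$$

Otherwise $z^Lc(1/z)$ is a multiple of $c(z)$, and evaluation at $z=1$ shows that they are equal. Then (1) becomes $c(z)^2-c(-z)^2=4z^L$. The even and odd parts of $c$ are therefore monomials, and $c=1+z^L$. The nontrivial $L$th roots of unity now violate Cohen's condition.

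Since $q$ is real, (7) implies that the $\zeta_i$ do not all have modulus one.

**Proof of Theorem 1.** Put $\sigma=S^{-1}R$. If $\sigma=I$, squaring permutes the $\zeta_i$ and they all have modulus one, which was just excluded. By Lemma 6(b), $\sigma-I$ therefore has rank one and kernel $\Pi_{d-1}$. This kernel contains no nonzero $S$-invariant subspace, because $S$ raises the degree on it. Since $\det\sigma=\prod_i\zeta_i$, we also have:

$$\text{if }|\det\sigma|=1,\text{ the }\zeta_i\text{ do not all have the same modulus.} \tag{8}$$

*Step 1: $G$ is primitive.* Suppose that $G$ permutes the blocks of a decomposition $\Pi_d=V_1\oplus\dots\oplus V_k$ with $k\ge2$. By irreducibility the blocks have equal dimensions. The permutation induced by $S$ has at least two cycles, since a single cycle would give $\operatorname{tr}S^{\pm1}=0$, against (6). Each cycle spans an $S$-invariant subspace, so it contains a block that $\sigma$ does not fix pointwise.

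If $\sigma$ preserved every block, $\sigma-I$ would thus have rank at least two. So $\sigma$ moves a block. That block meets $\ker(\sigma-I)$ trivially, and hence all blocks are lines.

A cycle of $\sigma$ of length $l$ contributes at least $l-1$ to the rank of $\sigma-I$. Therefore $\sigma$ swaps two lines, fixes the others pointwise, and has determinant $-1$. It follows that $S$ has exactly two cycles, each containing one of the swapped lines. Then $R=S\sigma$ permutes all the lines in one cycle, so its eigenvalues $\zeta_i^2$ have equal moduli. This contradicts (8).

*Step 2: the identity component is irreducible.* Let $G^\circ$ be the identity component of the Zariski closure. By Clifford's theorem and Step 1, $\Pi_d$ is isotypic under $G^\circ$. Thus $\Pi_d=X\otimes Y$, where $G^\circ$ acts irreducibly on $X$ and trivially on $Y$, and each element of $G$ has the form $\alpha\otimes\beta$.

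Suppose that both factors have dimension at least two, and write $\sigma=\alpha\otimes\beta$. For every $x\neq0$ there is $y\ne0$ with $x\otimes y$ in the hyperplane fixed by $\sigma$. So every $x$ is an eigenvector of $\alpha$, and $\alpha$ is scalar. The same holds for $\beta$. But $\sigma$ is not scalar.

If $\dim X=1$, then $G$ is finite modulo scalars. The eigenvalues of each element then have equal moduli. Applied to $\sigma$, which has the eigenvalue one, and to $S$, this contradicts (8). Hence $\dim Y=1$.

*Step 3: identification.* The derived algebra $\mathfrak g$ of the Lie algebra of $G^\circ$ is now semisimple, irreducible and normalized by $G$. We use the following theorem ([10, Theorem 1.4]; see also [9]).

*A semisimple Lie algebra acting faithfully and irreducibly on $\mathbb C^d$, and normalized by an invertible $\sigma$ with $\operatorname{rank}(\sigma-I)=1$, is $\mathfrak{sl}_d$, $\mathfrak{so}_d$ or $\mathfrak{sp}_d$.*

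If $\mathfrak g\ne\mathfrak{sl}_d$, then $d\ge3$ and $\mathfrak g$ preserves a nondegenerate bilinear form, unique up to scale. So $G$ multiplies this form by a character $\theta$. The form does not vanish identically on a hyperplane, hence $\theta(\sigma)=1$. As $R$ is conjugate to $S^2$ in $G$, we have $\theta(\sigma)=\theta(S)$. Thus $S$ preserves the form, and its spectrum is invariant under inversion. This contradicts (7). ∎

**Pieces of the scaling function.**

*Lemma 7:*

(a) The vectors $v(0.w)$ span $\mathbb R^L$.

(b) For a row $a$, the function $av$ is a polynomial if and only if $a|_W=0$.

(c) A nonzero function $av-\pi$, with $\pi$ a polynomial, vanishes only on a null set.

(d) For the row $a$ in (4), the restrictions $aT_w|_W$ span the dual of $W$.

*Proof:* (a) The span is invariant by (3), and it contains every $v(u)$ by continuity. If it were proper, Lemma 6(c) would give a root of unity $\zeta$ with $\sum_j\varphi(u+j)\zeta^j=0$ on $[0,1]$. By orthonormality this function has $L^2$ norm one.

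(b) The annihilator of $W$ is spanned by the rows $(j^i)_j$, $i<p$, and these give polynomials. Conversely, the rows that give polynomials form an invariant space. On it $T_1^{-1}T_0$ acts as a translation of polynomials, so it is unipotent. If this space restricted nontrivially to $W$, irreducibility would make $S$ unipotent, against (6).

(c) For fixed $r$, the functions $av-\pi$ with $\deg\pi<r$ form a finite-dimensional space $\mathcal V_r$. The substitutions $u\mapsto(u+e)/2$ map it into itself. They are injective: if $av-\pi$ vanishes on a half-interval, then $aT_e|_W=0$, so $a|_W=0$, and $av-\pi$ is the zero polynomial.

Suppose that a nonzero element vanishes on a set of positive measure. Rescale it on dyadic intervals shrinking to a density point of that set, and normalize. This gives unit vectors of $\mathcal V_r$ vanishing on sets of measure tending to one. A limit point is a unit vector that vanishes almost everywhere, which is impossible.

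(d) Each $z^j$, $j<L$, occurs in one of the polynomials $z^i(1-z)^p$, $i<d$. Hence $a|_W\ne0$, and irreducibility applies. ∎

**Finite quotients.** A bar denotes reduction to a finite field.

*Lemma 8:* Let $d\ge2$, let $a$ be as in (4), let $K\ge1$ be an integer, and let $\Sigma\subset\mathbb C$ be finite. There is a ring containing $\Sigma$ and the entries of $a$ and $T_e^{\pm1}$, with a homomorphism to a finite field, for which the following holds. If $P$ is the last term of the derived series of $\mathcal G=\langle\bar T_0,\bar T_1\rangle$, then $|\bar aP|>K$.

*Proof:* By Zassenhaus's theorem [22, Ch. 3], solvable linear groups of degree at most $L$, over any field, have derived length at most some $\lambda=\lambda(L)$. Put $b=(K^L)!$. Let $\omega$ be the balanced iterated commutator of depth $\lambda$ in the $b$th powers of $2^\lambda$ free variables.

The group $SL_d(\mathbb C)$ contains free groups of every finite rank, so the law $\omega=1$ fails there. By Theorem 1 it fails in $G$. Lemma 7(d) then gives a value $g$ of $\omega$ on $\langle T_0,T_1\rangle$ and a word $w$ with $aT_wg\ne aT_w$. Generate a ring by the required numbers and the inverse of a nonzero entry of $aT_wg-aT_w$. Its quotient by a maximal ideal is a finite field, in which this inequality persists.

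Let $\Gamma$ and $P'$ be the images of $\mathcal G$ and $P$ acting on the span of $\bar a\mathcal G$. Then $\omega=1$ fails in $\Gamma$. Suppose that $|\bar aP|\le K$. As $P$ is normal, all its orbits in $\bar a\mathcal G$ have at most $K$ points. Since $\bar a\mathcal G$ contains a basis of its span, $|P'|\le K^L$.

The centralizer $C$ of $P'$ in $\Gamma$ is thus normal, of index dividing $b$. It is solvable, since the last term of its derived series lies in the abelian group $C\cap P'$. All $b$th powers lie in $C$, so $\omega=1$ holds in $\Gamma$. This is a contradiction. ∎

**Proof of Theorem 2.** Let $d=1$. The subspaces $(1-z)^i\Pi_{3-i}$ form a complete invariant flag, so $T_0,T_1$ are simultaneously triangular. An entry of a product of triangular $3\times3$ matrices is a sum, over at most two positions carrying off-diagonal factors, of products of entries. Each entry is an affine function of one digit. This is a digit formula.

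Let $d\ge2$, and suppose that a digit formula $F$ equals $aT_wv(0)$. By Lemma 7(a), choose words $u_1,\dots,u_L$ with $\det(v(0.u_i))\ne0$. Apply Lemma 8 with $K=1$. Include in $\Sigma$ the constants of $F$, the entries of $v(0)$ and the inverse of this determinant. The permutation group $\Gamma$ induced by $\mathcal G$ on $\bar a\mathcal G$ then contains a nontrivial perfect subgroup, so it is not solvable.

Let $\mathbb F$ be the finite field. A sum in $\mathbb F$ is determined by the number of terms of each value, modulo the characteristic. A product is determined by whether a zero occurs and by the number of terms of each value, modulo $|\mathbb F|-1$. By induction on subformulas, each level set of $\bar F$ is definable in first-order logic with the order relation, the digits and modular counting quantifiers. By the theorem of Straubing, Thérien and Thomas [11], such a language has a finite syntactic monoid, all of whose subgroups are solvable.

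Call $w$ and $w'$ congruent if $\bar F(swu)=\bar F(sw'u)$ for all words $s,u$. The quotient monoid $M$ embeds in the product of the syntactic monoids of the level sets. So $M$ is finite and its subgroups are solvable.

Taking $u=u_1,\dots,u_L$ shows that congruent words satisfy $\bar a\bar T_s\bar T_w=\bar a\bar T_s\bar T_{w'}$ for every $s$. The matrices $\bar T_s$ exhaust the finite group $\mathcal G$. Hence $\Gamma$ is a homomorphic image of $M$. A group that is an image of a finite monoid is an image of one of its subgroups. So $\Gamma$ is solvable, a contradiction. ∎

**Proof of Theorem 3.** For $d=1$, evaluate the closed form with rounded constants. For every $d$,

$$\varphi_\Delta(0.w)=a\prod_{i=1}^n\big(T_0+w_i(T_1-T_0)\big)\,v(0).$$

Round the constants to $O(n)$ bits, scale them to integers, and multiply along a balanced tree. An integer of $O(n)$ bits is the value of a formula of depth $O(\log n)$. Thus $\mathrm{EVAL}_\Delta$ reduces to FORMULA.

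For the converse let $d\ge2$. Call a finite set $\mathcal A\subset GL_d(\mathbb R)$ *accessible* if the following problem reduces to $\mathrm{EVAL}_\Delta$: given $n$ letters from $\mathcal A\cup\{I\}$, compute their product within $2^{-n}$. Padding with $I$ then gives any polynomial number of accurate bits.

*Step 1: $\{A_0,A_1\}$ is accessible.* Letters $I$ can be deleted by counting. By Lemma 7(a) and (d), each entry of $A_w$ is a fixed linear combination of finitely many numbers $aT_sT_wv(0.u)=\varphi_\Delta(0.swu)$, with $s,u$ independent of $w$. Appending zeros to the query gives the required precision.

*Step 2: enlarging an accessible set.* We may clearly adjoin a product of members. We claim that we may also adjoin $A^s$, for $A\in\mathcal A$, in two cases: when $s=-1$, and when $s$ is real and $A$ has positive eigenvalues.

Given a word of length $n$, let $F(k)$ be its product with each new letter replaced by $A^k$. The entries of $F(k)$ are linear combinations of the functions $k^j\mu^k$, where $j\le nd$ and $\mu$ is a product of at most $n$ eigenvalues of $A$. There are polynomially many such $\mu$, and the representation is valid at $k=s$.

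Let $\sum_k\alpha_kz^k$ be the Hermite interpolant of $z^s$ at these $\mu$, each with multiplicity $nd+1$. Its degree is polynomial in $n$. Applying $(z\,d/dz)^j$ at $\mu$ gives $\sum_k\alpha_kk^j\mu^k=s^j\mu^s$. Therefore

$$F(s)=\sum_k\alpha_kF(k).$$

The nodes have moduli between $C^{-n}$ and $C^n$ for a constant $C$. A divided difference of $1/z$ is, up to sign, the reciprocal of the product of its nodes. A divided difference of $z^s$ of order $i$ at positive nodes equals $\binom si\xi^{s-i}$, with $\xi$ between the nodes. Newton's interpolation formula thus gives $|\alpha_k|\le2^{n^{O(1)}}$, however close the nodes are. The $\alpha_k$ do not depend on the word and can be wired in. Each $F(k)$ is a product of polynomial length over $\mathcal A\cup\{I\}$. This proves the claim.

*Step 3: every finite subset of $SL_d(\mathbb R)$ is accessible.* By Theorem 1, the $G$-conjugates of any nonzero real traceless matrix span $\mathfrak{sl}_d(\mathbb R)$.

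For $g\in G$ put $\gamma_g=\sigma g\sigma^{-1}g^{-1}$. Up to an additive constant, $\operatorname{tr}\gamma_g$ is a nonzero matrix coefficient of the conjugation action on $\mathfrak{sl}_d(\mathbb R)$. If it were bounded, irreducibility of this action would make all its matrix coefficients bounded. The eigenvalues of each element of $G$ would then have equal moduli, against (8). So the trace is unbounded.

Now $\gamma_g$ has determinant one and fixes pointwise a subspace of codimension two. Its eigenvalues are $1,\dots,1,\mu,1/\mu$. For a suitable $g$, therefore, $\mu$ is real and $|\mu|>1$. Then $\gamma_g^2=\exp X$ has positive eigenvalues, and its principal logarithm $X$ is real, traceless and nonzero.

Choose $G$-conjugates $X_i$ of $X$ that form a basis of $\mathfrak{sl}_d(\mathbb R)$. The products $\prod_i\exp(s_iX_i)$ cover a neighborhood of $I$, so they generate the connected group $SL_d(\mathbb R)$. Any finite subset is thus reached by finitely many applications of Step 2. A fixed number of reductions compose to a reduction.

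*Step 4: evaluating a formula.* Work in a copy of $SL_2(\mathbb R)$ inside $SL_d(\mathbb R)$, and put

$$E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Write $[X,Y]=XYX^{-1}Y^{-1}$. If $X=I+t^iX_0+O(t^{i+1})$ and $Y=I+t^jY_0+O(t^{j+1})$ with $i,j\ge1$, then

$$[X,Y]=I+t^{i+j}(X_0Y_0-Y_0X_0)+O(t^{i+j+1}).$$

To a node of height $h$ and value $f$ we assign a word with product $M_f=I+t^{m_h}fE+O(t^{m_h+1})$, where $m_h=2^{h+1}-1$. A leaf receives $I+tfE$. For two nodes of height $h$, the identity $JEJ^{-1}=-E^{\mathsf T}$ gives

$$\big[[M_f,\,JM_{f'}^{-1}J^{-1}],\;I+tE/2\big]=I+t^{2m_h+1}ff'E+O(t^{2m_h+2}).$$

Concatenating two such words represents $f_1f_2+f_3f_4$.

The length grows by a bounded factor at each level. So the word at the root has polynomial length $l$, and its product is a polynomial in $t$ of degree at most $l$. Each letter depends on at most one leaf. For $t=0,\dots,l$, the word expands to one of polynomial length over $J^{\pm1}$ and $(I+E/2)^{\pm1}$, which Step 3 lets us evaluate. Lagrange interpolation, with fixed weights of size at most $2^{l^{O(1)}}$, gives the coefficient of $t^{m_h}$ at the root. Rounding gives the value of the formula. ∎

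**Proof of Theorem 4.** By absolute continuity, the success set has Lebesgue measure at least $\delta_1$ in some interval $[j,j+1]$, where $\delta_1>0$ does not depend on $n$. There are only $L$ choices of $j$, so we prepare the construction for each. Let $a=e_j^{\mathsf T}$ and $\varepsilon=\delta_1^L/2$.

*Step 1: from values to rows.* Write $x=j+0.w+2^{-m}u$, so that $\varphi(x)=aT_wv(u)$. Choose $w\in\{0,1\}^m$ and $u_1,\dots,u_L\in[0,1]$ independently and uniformly. By Jensen's inequality, the circuit succeeds at all $L$ points with probability at least $2\varepsilon$.

By Lemma 7(a), (c) and Fubini's theorem, $\det(v(u_i))\neq0$ almost surely. So there is $\tau>0$ such that $|\det(v(u_i))|\ge\tau$ with probability at least $1-\varepsilon$. We can therefore fix $u_1,\dots,u_L$ obeying this bound, for which all $L$ calls succeed on a fraction at least $\varepsilon$ of the words $w$. For those words, solving a fixed linear system gives $aT_w$ within $O(2^{-n})$.

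*Step 2: from approximations to residues.* Let $\mathbb K\subset\mathbb R$ be the number field generated by the $c_k$. Let $\beta_i$ be an integral basis, and let $\beta_i^*$ be its dual basis under the trace. By Minkowski's theorem, $\mathbb K$ has a nonzero algebraic integer whose images under all other embeddings have modulus less than one. Multiply a high power of it by a common denominator of the $c_k$. This gives $\eta\neq0$ such that $\eta T_0,\eta T_1$ have integral entries and have norm at most $1/2$ under all other embeddings.

Let $y$ be an entry of $\eta^maT_w$. Then $\operatorname{Tr}(\beta_iy)$ is an integer and differs from $\beta_iy$ by $O(2^{-m})$. Take $n=Cm$ with $C$ a large constant. Rounding recovers these integers exactly, and $y=\sum_i\operatorname{Tr}(\beta_iy)\beta_i^*$.

Apply Lemma 8 with $K\ge4/\varepsilon$ and with $\eta^{\pm1},\beta_i^*\in\Sigma$. Reducing the integers modulo the characteristic, we obtain $\mathrm{TC}^0$ circuits that compute $\bar a\bar T_w$ for a fraction at least $\varepsilon$ of the words of each large length $m$.

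*Step 3: randomization.* The products of words whose length is divisible by $|\mathcal G|$ form a normal subgroup $\mathcal G_0$ with cyclic quotient. Hence $P\subset\mathcal G_0$. Words of length $|\mathcal G|$ generate $\mathcal G_0$, and one of them has product $1$. So the product of $k|\mathcal G|$ random letters approaches the uniform law on $\mathcal G_0$ exponentially fast in $k$.

Let $g_1,\dots,g_k\in P$ have product $g$. Put $r_0=1$ and choose $r_1,\dots,r_k$ independently and uniformly in $\mathcal G_0$. For each $i$, choose a uniform word of length $k|\mathcal G|$ with product $r_{i-1}^{-1}g_ir_i$, and let $w$ be their concatenation. These $k$ products are independent and uniform. Hence $w$ is within $o(1)$ of uniform in total variation. Moreover $\bar T_w=gr_k$, and the joint law of $(w,r_k)$ depends only on $g$.

Let $Y$ be the circuit's answer on $w$, multiplied on the right by $r_k^{-1}$. For large $k$ we have $Y=\bar ag$ with probability at least $3\varepsilon/4$. Since $|\bar aP|>4/\varepsilon$, there is $g^*\in P$ such that, when $g=1$, the event $Y=\bar ag^*$ has probability at most $\varepsilon/4$. Thus $O(k)$ parallel repetitions distinguish $g=g^*$ from $g=1$ with error less than $|P|^{-k}$.

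In each repetition, sample in advance the $r_i$ and a word for every possible value of each $g_i$. By the union bound, one such choice works for all inputs with product $1$ or $g^*$. Wiring it in gives a $\mathrm{TC}^0$ circuit.

*Step 4: Boolean formulas.* We follow Barrington [12]. For each $g\in P$, a Boolean formula of depth $h$ is represented by a product of $2^{O(h)}$ elements of $P$, each depending on one variable, which equals $g$ if the formula is true and $1$ otherwise. For a negation, use the product for $g^{-1}$ followed by $g$. For a conjunction, write $g$ as a bounded product of commutators, which is possible because $P$ is finite and perfect, and substitute the products for the two subformulas.

Pad the product to a length $k$ that does not depend on $g$, and take $g=g^*$. Step 3 then evaluates every formula of logarithmic depth in $\mathrm{TC}^0$. ∎

**Proof of Theorem 5.** By Lemma 7(a) and $\sum_j\varphi(u+j)=1$, the differences $v(u)-v(u')$ span the hyperplane $\{y:y(1)=0\}$, which contains $W$. Hence (3) gives $\|A_w\|=O(2^{-\nu|w|})$, and $\chi\ge\nu$. Invertibility gives $\chi<\infty$.

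*Upper bound.* By Lemma 7(b), $v=v_0+v_1$, where $v_0$ is a polynomial vector and $v_1$ is bounded with values in $W$. Locate $x$ in $[j,j+1]$ by sign tests. Read $kH$ digits in $k$ groups, looking up the matrix product for each group. With $x=j+0.w+2^{-kH}u$, return $e_j^{\mathsf T}T_wv_0(u)$. This takes $O(k)$ steps and has error $O(\|A_w\|)$. The claim follows from (5) and absolute continuity.

*Lower bound.* As before, the success set $U$ has measure at least a constant $\delta_1>0$ in some unit interval, on which $\varphi=av$. Fix an integer $r\ge1$.

The program has at most $3^t2^{kH}$ paths. Along each, all values are rational functions of degree at most $2^t$, and the domain of the path has $O(t2^t)$ endpoints. The unit interval thus splits, up to endpoints, into $D=O(2^{kH+3t})$ intervals on which the output $g$ is smooth and $g^{(r)}$ is monotone.

Split each of them into at most three parts, according to whether $|g^{(r)}|$ exceeds $(KD)^r$. On a part where it does, $U$ has measure $O(1/(KD))$. Indeed, $g$ is bounded on $U$, and a subset of measure $b$ contains $r+1$ points at mutual distances at least $b/(2r+2)$. Their divided difference gives $(KD)^r=O(b^{-r})$. Choose the constant $K$ so that these parts carry measure at most $\delta_1/4$ of $U$.

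Fix $\kappa\in(0,1)$ and put $m=\lfloor(1-\kappa)n/\chi\rfloor$. If $3D2^{-m}>\delta_1/4$, then $\log_2D\ge m-O(1)$, which suffices. Otherwise, the dyadic cells of length $2^{-m}$ with a division point in their interior have total measure at most $\delta_1/4$. So a fraction at least $\delta_1/4$ of all cells have two properties: $g$ is smooth inside the cell with $|g^{(r)}|\le(KD)^r$, and $U$ fills a fraction at least $\delta_1/4$ of it.

On such a cell, with address $w$, Taylor's formula gives a polynomial $\pi$ of degree less than $r$ with

$$|aT_wv(u)-\pi(u)|\le2^{-n}+(KD2^{-m})^r$$

for a set of $u$ of measure at least $\delta_1/4$. By Lemma 7(c) and compactness of the unit sphere of $\mathcal V_r$, a bound on a set of this measure controls the norm in $\mathcal V_r$, with a uniform constant. By Lemma 7(b), $a'v-\pi\mapsto a'|_W$ is a well-defined linear map on $\mathcal V_r$. Therefore

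$$\|aT_w|_W\|=O\big(2^{-n}+(D2^{-m})^r\big).$$

By (5), the left side is $2^{-(\chi+o(1))m}$ for all but a vanishing fraction of the cells. By the choice of $m$, the term $2^{-n}$ is negligible in comparison. Hence $\log_2D\ge(1-\chi/r-o(1))\,m$. Since $r$ can be arbitrarily large and $\kappa$ arbitrarily small, the bound follows. ∎

## REFERENCES

[1] P. Śliwiński and Z. Hasiewicz, "Computational algorithms for wavelet identification of nonlinearities in Hammerstein systems with random inputs," *IEEE Transactions on Signal Processing*, vol. 56, 2008.

[2] I. Daubechies, *Ten Lectures on Wavelets*. Philadelphia: SIAM, 1992.

[3] I. Daubechies and J. C. Lagarias, "Two-scale difference equations II. Local regularity, infinite products of matrices and fractals," *SIAM Journal on Mathematical Analysis*, vol. 23, 1992.

[4] D. Pollen, "Daubechies' scaling function on [0,3]," in *Wavelets: A Tutorial in Theory and Applications*, C. K. Chui, Ed. Academic Press, 1992.

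[5] W. Lawton, S. L. Lee, and Z. Shen, "Characterization of compactly supported refinable splines," *Advances in Computational Mathematics*, vol. 3, 1995.

[6] P. G. Lemarié, "Fonctions à support compact dans les analyses multi-résolutions," *Revista Matemática Iberoamericana*, vol. 7, 1991.

[7] V. Yu. Protasov, "Spectral factorization of 2-block Toeplitz matrices and refinement equations," *St. Petersburg Mathematical Journal*, vol. 18, 2007.

[8] I. Daubechies, R. DeVore, N. Dym, *et al.*, "Neural network approximation of refinable functions," *IEEE Transactions on Information Theory*, vol. 69, 2023.

[9] F. Beukers and G. Heckman, "Monodromy for the hypergeometric function ${}_nF_{n-1}$," *Inventiones Mathematicae*, vol. 95, 1989.

[10] N. M. Katz, *Exponential Sums and Differential Equations*. Princeton University Press, 1990.

[11] H. Straubing, D. Thérien, and W. Thomas, "Regular languages defined with generalized quantifiers," *Information and Computation*, vol. 118, 1995.

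[12] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *Journal of Computer and System Sciences*, vol. 38, 1989.

[13] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM Journal on Computing*, vol. 21, 1992.

[14] K. Bringmann, C. Ikenmeyer, and J. Zuiddam, "On algebraic branching programs of small width," *Journal of the ACM*, vol. 65, 2018.

[15] H. Caussinus, P. McKenzie, D. Thérien, and H. Vollmer, "Nondeterministic NC¹ computation," *Journal of Computer and System Sciences*, vol. 57, 1998.

[16] J. Kilian, "Founding cryptography on oblivious transfer," in *Proc. 20th ACM Symposium on Theory of Computing*, 1988.

[17] M. Ben-Or, "Lower bounds for algebraic computation trees," in *Proc. 15th ACM Symposium on Theory of Computing*, 1983.

[18] W. Hesse, E. Allender, and D. A. M. Barrington, "Uniform constant-depth threshold circuits for division and iterated multiplication," *Journal of Computer and System Sciences*, vol. 65, 2002.

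[19] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel Journal of Mathematics*, vol. 46, 1983.

[20] G. C. Donovan, J. S. Geronimo, and D. P. Hardin, "Intertwining multiresolution analyses and the construction of piecewise-polynomial wavelets," *SIAM Journal on Mathematical Analysis*, vol. 27, 1996.

[21] L. Fernández, J. S. Geronimo, and P. Iliev, "Compactly supported, orthogonal, continuous piecewise polynomial multiresolution analysis," arXiv:2412.02908, 2024.

[22] B. A. F. Wehrfritz, *Infinite Linear Groups*. Springer-Verlag, 1973.
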